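# Refitted tests of many restrictions in Cox's model without sure screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We test $m$ linear restrictions on $q$ coefficients of a Cox model with $p\gg n$ nuisance coefficients, at most $s$ of them nonzero. The refitted test of Tang (2025) has chi-square limits when screening retains every active covariate and $s+q=o(n^{1/3})$. We construct a refitted test that needs no sure screening, no minimum signal strength and no sparsity of the inverse information matrix. We assume sub-Gaussian covariates, bounded hazard ratios, well-conditioned risk-set covariance matrices and a known bound $s$. The test has central and noncentral chi-square limits when $m=o(n)$ and
$$(s+q-m)\log\max(n,p+q)=o\{\min(n^{1/2}m^{1/4},\,nm^{-1/2})\}.$$
Its noncentrality is at least a constant fraction of the oracle value. For $q=m$ and $p\ge n^3$, lower bounds over all tests show that the sparsity condition is necessary for nontrivial local power when $m\le n^{2/3}$, and necessary up to the logarithm for larger $m$. The admissible sparsity exponent thus rises from $1/2$ to $2/3$ and then falls back to $1/2$ as $m$ grows. The full range uses convex programs of exponential size, and programs of polynomial size cover a smaller range.

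**Key words and phrases:** Cox proportional hazards, diverging degrees of freedom, minimax testing, predictable weights, weak signals

## 1 Introduction

Consider $n$ independent right-censored survival times with covariates $\mathbf w=(\mathbf x^\top,\mathbf z^\top)^\top$ and conditional hazard
$$\lambda(t\mid\mathbf w)=\lambda_0(t)\exp(\boldsymbol\beta^\top\mathbf x+\boldsymbol\gamma^\top\mathbf z).\tag{1}$$
The nuisance vector $\boldsymbol\beta\in\mathbb R^p$ has at most $s\ge1$ nonzero entries, and $\boldsymbol\gamma\in\mathbb R^q$ is of interest. The problem is to test
$$H_0:\mathbf A(\boldsymbol\gamma-\mathbf r)=\mathbf 0\quad\text{versus}\quad H_a:\mathbf A(\boldsymbol\gamma-\mathbf r)\ne\mathbf 0,\tag{2}$$
where $\mathbf A$ has $m$ linearly independent rows. All of $p,q,s,m$ may depend on $n$, and $\log p$ may grow like a power of $n$.

Tang (2025) selects nuisance covariates on one half of the sample, refits on the other half, and then exchanges the halves. Theorems 5 and 6 of that paper state chi-square limits for the combined statistic when $s+q=o(n^{1/3})$. They allow false inclusions, but the procedure must have the sure screening property. The partially penalized tests of Shi et al. (2019) also rest on a minimum signal condition. Such conditions exclude nuisance coefficients of order $n^{-1/2}$, which no selector finds reliably and whose omission can distort the level (Leeb and Pötscher, 2005).

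We remove this requirement and determine how large the model may then be. Put $k=(s+q-m)\log\max(n,p+q)$. Under the tail, boundedness, follow-up and eigenvalue conditions of Appendix I, our test has chi-square limits if
$$m=o(n)\qquad\text{and}\qquad k=o\{\min(n^{1/2}m^{1/4},\ nm^{-1/2})\}.\tag{3}$$
We also prove, for $q=m$ and $p\ge n^3$, that both terms of the minimum constrain every test. The first is exact, and the second is exact up to the logarithm in $k$.

Debiasing also avoids minimum signal conditions. For Cox's model, Fang, Ning and Liu (2017), Yu, Bradic and Samworth (2021) and Fan et al. (2026) treat low-dimensional targets by sparse estimation of the inverse information or of a decorrelating vector. Xia, Nan and Li (2023) dispense with that sparsity, for fixed $m$ and $p=o(n^{1/2})$. Group tests in linear and generalized linear models are studied by Mitra and Zhang (2016), Guo et al. (2021) and Chen, Li and Chen (2023). For one coefficient of a linear model, Cai and Guo (2017) established the boundary $s\log p\asymp n^{1/2}$, and our first lower bound adapts their idea. The exponent $2/3$ also governs the unpenalized likelihood ratio test (Portnoy, 1988; Chardon, Pathak and Zhivotovskiy, 2026), where it concerns the calibration of one statistic. To our knowledge the boundary (3), in particular its decreasing branch, is new even for linear regression.

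Our test balances the nuisance covariates against the score, following the linear-model constructions of Zhang and Zhang (2014), Javanmard and Montanari (2014) and Mitra and Zhang (2016). The obstacle in Cox's model is that the observed information depends on the outcomes, so weights computed from it do not give a martingale. We therefore balance within each risk set, using only the past. The weights are then predictable and need not converge. For the lower bounds, we choose a censoring mechanism that reduces a Cox experiment to a Gaussian one.

Section 2 gives the test and its limits, and Section 3 gives the lower bounds. Conditions are listed in Appendix I, the theorems are proved in Appendix II, and the supporting lemmas follow the references.

## 2 Balanced Refitting for the Cox Proportional Hazards Model

### 2.1 Test Statistic

The covariates do not depend on time. The survival time $T_i$ and censoring time $C_i$ are independent given $\mathbf w_i$. We observe i.i.d. triples $(\mathbf w_i,S_i,\delta_i)$ with $S_i=\min(T_i,C_i,\tau)$ and $\delta_i=1\{T_i\le\min(C_i,\tau)\}$. Put $Y_i(t)=1\{S_i\ge t\}$ and $N_i(t)=\delta_i1\{S_i\le t\}$. The true parameter is $\boldsymbol\theta^*=(\boldsymbol\beta^*,\boldsymbol\gamma^*)$.

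Replacing $\mathbf A$ by $(\mathbf A\mathbf A^\top)^{-1/2}\mathbf A$ makes its rows orthonormal. Complete them to an orthonormal basis, rotate $\mathbf z$ accordingly, and move the $q-m$ unrestricted coordinates into the nuisance block. The conditions of Appendix I are unchanged. We may therefore assume that $\boldsymbol\gamma\in\mathbb R^m$, that $H_0$ reads $\boldsymbol\gamma=\mathbf r$, and that $\boldsymbol\beta^*$ has at most $d$ nonzero entries, where
$$d=s+q-m,\qquad \ell=\log\max(n,p+q),\qquad k=d\ell.$$
Write $\boldsymbol\Delta=\boldsymbol\gamma^*-\mathbf r$.

Choose integers $K\ge2$ and $1\le h\le d$. Form disjoint folds $\mathcal D_0,\dots,\mathcal D_K$ of size $N=\lfloor n/(K+1)\rfloor$, and set
$$\lambda_1=(K\ell/N)^{1/2},\qquad\lambda_2=\{K(m+h\ell)/N\}^{1/2}.$$

**(i) Fit a pilot under the null.** Divide $\mathcal D_0$ into $\lfloor N/2\rfloor$ pairs. The negative log partial likelihood of a pair $\{1,2\}$ is
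$$\sum_{(i,i')\in\{(1,2),(2,1)\}}\delta_iY_{i'}(S_i)\log\big[1+\exp\{\boldsymbol\theta^\top(\mathbf w_{i'}-\mathbf w_i)\}\big].$$
Let $\mathcal L_N(\boldsymbol\theta)$ be its average over the pairs. Minimize $\mathcal L_N(\boldsymbol\beta,\mathbf r)+\lambda_1\|\boldsymbol\beta\|_1$ and keep the $d$ entries of largest absolute value. Call the result $\tilde{\boldsymbol\beta}$, and put $\tilde{\boldsymbol\theta}=(\tilde{\boldsymbol\beta},\mathbf r)$. The pilot may miss any number of active covariates.

**(ii) Balance each risk set.** Within a fold $\mathcal D_j$, $j\ge1$, give subject $i$ probability $\pi_i(t)\propto Y_i(t)\exp(\tilde{\boldsymbol\theta}^\top\mathbf w_i)$. Let $\bar{\mathbf w}_t$ and $\hat{\boldsymbol\Sigma}_t$ be the resulting mean and covariance matrix of $\mathbf w$. Over matrices $\mathbf B$ with $m$ rows, solve
$$\min\|\mathbf B\hat{\boldsymbol\Sigma}_t\mathbf B^\top\|\quad\text{subject to}\quad(\mathbf B\hat{\boldsymbol\Sigma}_t)_{\gamma}=\mathbb I_m,\qquad\max_{|M|\le h}\|(\mathbf B\hat{\boldsymbol\Sigma}_t)_M\|\le\lambda_2.\tag{4}$$
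Here $\|\cdot\|$ is the operator norm, subscripts select columns, and $M$ ranges over sets of nuisance coordinates.

Let $\mathbf B_t$ be the solution of least Frobenius norm and put $\mathbf V_t=\mathbf B_t\hat{\boldsymbol\Sigma}_t\mathbf B_t^\top$. The equality constraint makes $\mathbf V_t$ invertible. If (4) is infeasible, set $\mathbf B_t$ and $\mathbf V_t^{-1/2}$ to zero. The score of the fold is
$$\mathbf U_j=\sum_{i\in\mathcal D_j}\int_0^\tau\mathbf v_i(t)\,dN_i(t),\qquad\mathbf v_i(t)=\mathbf V_t^{-1/2}\mathbf B_t(\mathbf w_i-\bar{\mathbf w}_t).$$

**(iii) Combine the folds.** With $D$ the number of failures in $\mathcal D_1,\dots,\mathcal D_K$, define
$$T_{n,B}=m+\frac1D\sum_{j\ne l}\mathbf U_j^\top\mathbf U_l,\tag{5}$$
where $0/0=0$. Reject $H_0$ when $T_{n,B}$ exceeds the upper $\alpha$ quantile $\chi^2_{m,\alpha}$. Like Tang's statistic, (5) comes from the squared norm of a sum of fold vectors. The diagonal terms are deleted, as in Chen and Qin (2010), and replaced by their nominal value $m$.

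### 2.2 Large-Sample Theory

The dimensions enter through
$$\rho_n=\frac{(k+md/h)(k+\sqrt m)}{n\sqrt m}.$$
We assume that
$$K\to\infty,\qquad K\le\log n,\qquad K^4\rho_n\to0.\tag{6}$$
Whenever $\rho_n\to0$, the choice $K=\lfloor\min(\log n,\rho_n^{-1/5})\rfloor$ satisfies (6). For $h=d$, the condition $\rho_n\to0$ is equivalent to (3).

Let $F_m(x;\eta^2)$ be the distribution function of $\chi_m^2(\eta^2)$. The next two theorems hold along every sequence of laws satisfying their assumptions, and hence uniformly.

**Theorem 1.** *(Null distribution)* Under conditions $(C_1)$–$(C_4)$, (6) and $H_0$,
$$\sup_x|P(T_{n,B}\le x)-F_m(x;0)|\to0.$$

**Remark 1.** For $h=d$, program (4) has exponentially many constraints. For $h=1$ it is a semidefinite program of polynomial size, and $\rho_n\to0$ becomes
$$d(\ell+m)(d\ell+\sqrt m)=o(n\sqrt m).$$
This already covers the range $s+q=o(n^{1/3})$ of Tang (2025) whenever $\ell=O(n^{1/6})$.

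To describe the power, let $\hat{\boldsymbol\Gamma}$ be the average of $\mathbf V_t^{-1/2}$ over the $D$ failures. Put $\hat\eta^2=D\|\hat{\boldsymbol\Gamma}\boldsymbol\Delta\|^2$ and $\varphi=P(\delta=1)$, and let $\kappa$ be the eigenvalue bound in $(C_4)$.

**Theorem 2.** *(Alternative distribution)* Assume $(C_1)$–$(C_4)$, (6) and $\|\boldsymbol\Delta\|\le1/\log n$. Then
$$\hat\eta^2\ge\{1-o_P(1)\}\,\kappa\varphi\, n\|\boldsymbol\Delta\|^2.$$

(i) If $n\|\boldsymbol\Delta\|^2=O(\sqrt m)$, then $\sup_x|P(T_{n,B}\le x\mid\mathcal D_0)-F_m(x;\hat\eta^2)|\to0$ in probability.

(ii) If $n\|\boldsymbol\Delta\|^2/\sqrt m\to\infty$, then $P(T_{n,B}>\chi^2_{m,\alpha})\to1$.

**Remark 2.** Let $\bar\kappa$ be the supremum over $t$ of the largest eigenvalue of the risk-set covariance $\boldsymbol\Sigma_t$ in Appendix I. It is bounded by $(C_1)$–$(C_3)$. The information per subject is at most $\varphi\bar\kappa\mathbb I$, so the oracle noncentrality $\eta^2_{n,o}$ of Tang (2025) is at most $\bar\kappa\varphi n\|\boldsymbol\Delta\|^2$. Hence
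$$\hat\eta^2\ge\{\kappa/\bar\kappa-o_P(1)\}\,\eta^2_{n,o}.$$
This is the counterpart of the constant-fraction bound in Tang's Theorem 7. We do not claim the full oracle value, which that paper obtains under selection consistency.

## 3 Limits of Testing Without Sure Screening

### 3.1 Lower bounds for arbitrary tests

Take $q=m$, $\mathbf A=\mathbb I_m$ and $\mathbf r=\mathbf 0$. Consider all laws satisfying (1), $\|\boldsymbol\beta^*\|_0\le s$ and $(C_1)$–$(C_4)$, with $\tau=1$. The constant $L$ in those conditions is fixed and sufficiently large, and $\kappa$ is fixed and sufficiently small. Let $\mathcal P_0$ be the subclass with $\boldsymbol\gamma^*=\mathbf 0$, and $\mathcal P_1(\omega)$ the subclass with
$$\omega\sqrt m\le n\|\boldsymbol\gamma^*\|^2\le3\omega\sqrt m.$$

**Theorem 3.** Suppose that $p\ge n^3$ and $m,s\le n$. Let $\omega=\omega_n\le\log n$ be bounded away from zero, and assume one of the following:

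(i) $\omega\le10^{-5}(s\log p)^2/(n\sqrt m)$;

(ii) $\omega^3=o(s\sqrt m/n)$.

Then every sequence of tests $\psi_n$, randomized or not, satisfies
$$\inf_{\mathcal P_1(\omega)}E\psi_n\le\sup_{\mathcal P_0}E\psi_n+o(1).$$

In case (ii), many weak nuisance effects combine with many weak correlations between $\mathbf x$ and $\mathbf z$. They create a marginal association between $\mathbf z$ and survival under the null. The alternative has a marginal association of the same size in an unrelated direction, and the data cannot distinguish the two.

### 3.2 The sparsity threshold

Fix $\alpha\in(0,1)$. Call the problem *locally testable* if there are tests with $\limsup_n\sup_{\mathcal P_0}E\psi_n\le\alpha$ and with $\liminf_n\inf_{\mathcal P_1(\omega)}E\psi_n>\alpha$ for every fixed $\omega>0$.

**Corollary 1.** Let $p\ge n^3$ and $s\le n$.

(i) If $m\le n^{2/3}$, the problem is locally testable if and only if $s\log p=o(n^{1/2}m^{1/4})$.

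(ii) Let $m=\lfloor n^a\rfloor$ with $0\le a<1$, let $s=\lfloor n^b\rfloor$, and suppose $\log p=n^{o(1)}$. The problem is locally testable if $b<b^*(a)$ and is not if $b>b^*(a)$, where
$$b^*(a)=\min(1/2+a/4,\ 1-a/2).$$

Table T1: The critical sparsity exponent

| $a$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $5/6$ | $\uparrow1$ |
|---|---|---|---|---|---|---|
| $b^*(a)$ | $1/2$ | $7/12$ | $5/8$ | $2/3$ | $7/12$ | $1/2$ |

**Remark 3.** For $n^{2/3}<m=o(n)$ a factor $\log p$ remains open. The test works if $s\log p=o(n/\sqrt m)$, and no test works if $s\sqrt m/n\to\infty$. We also do not know whether the whole range (3) can be reached in polynomial time.

## Appendix I. Notation and conditions

We write $\|\cdot\|$ for the Euclidean and operator norms. Positive constants $c,C$ depend only on $L$ and $\kappa$ below and may change between occurrences. Statements are for sufficiently large $n$.

Let $\Lambda_0(t)=\int_0^t\lambda_0$ and $s_0(t)=E\{Y(t)e^{\boldsymbol\theta^{*\top}\mathbf w}\}$. Let $\boldsymbol\Sigma_t$ be the covariance matrix of $\mathbf w$ under the law reweighted by $Y(t)e^{\boldsymbol\theta^{*\top}\mathbf w}/s_0(t)$. For fixed $L<\infty$ and $\kappa>0$ we assume:

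$(C_1)$ $E\exp\{(\mathbf u^\top\mathbf w)^2/L^2\}\le2$ for every unit vector $\mathbf u$.

$(C_2)$ $|\boldsymbol\theta^{*\top}\mathbf w|\le L$ almost surely.

$(C_3)$ $P\{Y(\tau)=1\}\ge1/L$ and $\varphi=P(\delta=1)\ge1/L$.

$(C_4)$ $\lambda_{\min}(\boldsymbol\Sigma_t)\ge\kappa$ for all $t\in[0,\tau]$.

Condition $(C_4)$ concerns the full covariance matrix, so it is stronger than a condition on selected submatrices. Given $(C_2)$, it holds if $\lambda_{\min}\{\mathrm{Cov}(\mathbf w)\}$ and $P\{Y(\tau)=1\mid\mathbf w\}$ are bounded away from zero. Censoring may otherwise depend on the covariates in any way.

The conditions give $s_0(t)\ge c$. Since $\varphi=\int_0^\tau s_0\,d\Lambda_0$, they also give $\Lambda_0(\tau)\le C$. From (6) we have
$$k=o(n^{2/3}),\qquad \lambda_2^2d/h=K(k+md/h)/N\le CK^2\rho_n\to0.\tag{A.1}$$

## Appendix II. Proofs of theorems

**Proofs of Theorems 1 and 2.** Theorem 1 follows from Theorem 2(i) with $\boldsymbol\Delta=\mathbf 0$, so we prove Theorem 2.

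Put $\mathbf g=\boldsymbol\theta^*-\tilde{\boldsymbol\theta}$. By Lemma 1, with probability tending to one,
$$\|\mathbf g\|\le C\{(Kk/N)^{1/2}+\|\boldsymbol\Delta\|\}\le C/\log n.\tag{A.2}$$
Condition on any $\mathcal D_0$ satisfying (A.2). All bounds below are uniform over such $\mathcal D_0$, and the remaining folds are i.i.d.

Let $\chi_t$ be the predictable indicator of Lemma 2. Inserting $\chi_t$ in the definitions of $\mathbf U_j$ and $\hat{\boldsymbol\Gamma}$ changes them with probability $O(K/N)=o(1)$, so we insert it. Write $\sigma_n=\sqrt m+n\|\boldsymbol\Delta\|^2$ and $\epsilon_0=(\log n)^{-1/4}$.

*Step (i): one risk set.* Fix $t$ with $\chi_t=1$ and suppress it from the notation. By construction,
$$\sum_i\pi_i\mathbf v_i=\mathbf 0,\qquad\sum_i\pi_i\mathbf v_i\mathbf v_i^\top=\mathbb I_m.\tag{A.3}$$
The true failure probabilities are $\pi_i^*=\pi_ie^{\mathbf g^\top\mathbf w_i}/Z$, with normalizing constant $Z\in[e^{-\epsilon_0},e^{\epsilon_0}]$. Therefore
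$$\Big\|\sum_i\pi_i^*\mathbf v_i\mathbf v_i^\top-\mathbb I_m\Big\|\le C\epsilon_0\tag{A.4}$$
and
$$Z\sum_i\pi_i^*\mathbf v_i=\mathbf V^{-1/2}\mathbf B\hat{\boldsymbol\Sigma}\mathbf g+\sum_i\pi_i\mathbf v_i\big(e^{\mathbf g^\top\mathbf w_i}-1-\mathbf g^\top\mathbf w_i\big).$$
By (A.3) and Bessel's inequality, the last sum has norm at most $\{\sum_i\pi_i(\mathbf g^\top\mathbf w_i)^4\}^{1/2}\le C\|\mathbf g\|^2$. This bound does not depend on $m$.

The nuisance part of $\mathbf g$ has at most $2d$ nonzero entries. Divide them into at most $3d/h$ sets of size at most $h$. The constraints in (4) and the Cauchy–Schwarz inequality give
$$\|\mathbf B\hat{\boldsymbol\Sigma}\mathbf g-\boldsymbol\Delta\|\le\lambda_2(3d/h)^{1/2}\|\mathbf g\|.$$
Since $\|\mathbf V^{-1/2}\|\le C$, we obtain $\sum_i\pi_i^*\mathbf v_i=\mathbf V_t^{-1/2}\boldsymbol\Delta+\mathbf b_t$, where by (A.1) and (A.2)
$$\|\mathbf b_t\|\le C\{\epsilon_0\|\boldsymbol\Delta\|+\lambda_2(d/h)^{1/2}\|\mathbf g\|+\|\mathbf g\|^2\}\le o(1)\|\boldsymbol\Delta\|+\frac{CK\{k(k+md/h)\}^{1/2}}N.$$
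Thus, uniformly in $t$,
$$n\|\mathbf b_t\|^2\le o(1)\,n\|\boldsymbol\Delta\|^2+CK^4\rho_n\sqrt m=o(\sigma_n).\tag{A.5}$$

*Step (ii): one fold.* Let $dH_t=\sum_iY_i(t)e^{\boldsymbol\theta^{*\top}\mathbf w_i}d\Lambda_0(t)$, so that $H_\tau\le CN$. Since $\chi_t\mathbf v_i(t)$ is predictable,
$$\mathbf U_j=\mathbf M_j+\int_0^\tau\chi_t(\mathbf V_t^{-1/2}\boldsymbol\Delta+\mathbf b_t)\,dH_t,\tag{A.6}$$
where $\mathbf M_j$ is the terminal value of a martingale with predictable covariation $\int\chi_t\sum_i\pi_i^*\mathbf v_i\mathbf v_i^\top dH_t$.

By Lemma 2, $E\int\chi_t\,dH_t=E\sum_i\delta_i\chi_{S_i}=N\varphi+O(1)$. Together with (A.4), this shows that $\mathbf y_j=(N\varphi)^{-1/2}\mathbf M_j$ satisfies $\|\mathrm{Cov}(\mathbf y_j)-\mathbb I_m\|\to0$.

For a unit vector $\mathbf u$, consider the scalar martingale $M=\mathbf u^\top\mathbf M_j$. Its predictable variation satisfies $\langle M\rangle\le CN$. By (A.3), its squared jumps are at most $\max_{i:Y_i=1}\pi_i^{-1}\le CN$. The Burkholder–Davis–Gundy inequality gives
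$$EM^4\le CE[M]^2\le CE\langle M\rangle^2+CE([M]-\langle M\rangle)^2\le CN^2+CN\,E\langle M\rangle\le CN^2.$$
Hence $E(\mathbf u^\top\mathbf y_j)^4\le C$.

Split the integral in (A.6) into its mean and a centered part, and write
$$(N\varphi)^{-1/2}\mathbf U_j=\boldsymbol\mu+\mathbf y_j+\mathbf e_j.$$
Put $\boldsymbol\Gamma=(N\varphi)^{-1}E\int\chi_t\mathbf V_t^{-1/2}dH_t$. Its eigenvalues lie in $[c,C]$. From (A.5) and $KN/n\to1$,
$$\nu:=K\|\boldsymbol\mu\|^2=n\varphi\|\boldsymbol\Gamma\boldsymbol\Delta\|^2+o(\sigma_n),\qquad\|\mathbf e_j\|^2\le C\sigma_n/K.\tag{A.7}$$
In particular, $\sqrt m+\nu\asymp\sigma_n$.

*Step (iii): all folds.* The hypotheses of Lemma 3 now hold. In its notation,
$$T_{n,B}-m=(KN\varphi/D)\,Q=\{1+o_P(1)\}Q.$$
Since $\chi^2_{m,\alpha}=m+O(\sqrt m)$, Lemma 3 proves (ii). It also proves (i) with $\nu$ in place of $\hat\eta^2$.

The vector $D\hat{\boldsymbol\Gamma}\boldsymbol\Delta$ is a sum of $K$ independent vectors, each with mean $N\varphi\boldsymbol\Gamma\boldsymbol\Delta$ and norm at most $CN\|\boldsymbol\Delta\|$. Chebyshev's inequality and (A.7) give $\hat\eta^2=\nu+o_P(\sigma_n)$. The last assertion of Lemma 3 completes (i).

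Finally, with probability tending to one, $\mathbf V_t^{-1/2}\succeq\{\sqrt\kappa-o(1)\}\mathbb I_m$ at every failure. This gives the lower bound on $\hat\eta^2$. $\square$

**Proof of Theorem 3.** *Step (i): a Gaussian problem.* For a $p\times m$ matrix $\mathbf W$, let $\boldsymbol\Sigma$ be the covariance matrix of $(\mathbf x,\mathbf z)$ when $\mathbf z$ and $\mathbf x-\mathbf W\mathbf z$ are independent standard Gaussian vectors. If $\|\mathbf W\|\le4$, its eigenvalues lie in $[1/25,25]$. Parametrize $\boldsymbol\theta$ by $(\boldsymbol\beta,\boldsymbol\xi)$, with
$$\boldsymbol\gamma=n^{-1/2}\boldsymbol\xi-\mathbf W^\top\boldsymbol\beta.$$
Then $v:=\boldsymbol\theta^\top\boldsymbol\Sigma\boldsymbol\theta=\|\boldsymbol\beta\|^2+\|\boldsymbol\xi\|^2/n$.

The Gaussian experiment of Lemma 4 consists of two matrices $\mathbb Z$ and $\mathbb X$ with rows indexed by $0,\dots,n$. The rows of $\mathbb Z$ are independent, with $\mathbf z_0\sim N(\boldsymbol\xi,\mathbb I_m)$ and the others standard Gaussian. Given $\mathbb Z$, the columns of $\mathbb X$ are independent, and
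$$\mathbb X_j\sim N(\mathbb Z\mathbf W_j+\sqrt n\beta_j\mathbf f_0,\ \mathbb I_{n+1}).\tag{A.8}$$
Here $\mathbf W_j^\top$ is row $j$ of $\mathbf W$, and $\mathbf f_0=(1,0,\dots,0)^\top$.

We construct null and alternative priors on $(\mathbf W,\boldsymbol\beta,\boldsymbol\xi)$ with two properties:

- With prior probability tending to one, Lemma 4 applies with a common $v_0$ and gives a law in $\mathcal P_0$ or $\mathcal P_1(\omega)$, respectively.
- The two mixture laws of $(\mathbb Z,\mathbb X)$ have total variation distance $o(1)$.

Composing $\psi_n$ with the kernel of Lemma 4 then proves the theorem.

Under both priors $\mathbb Z$ will have the same law. By Pinsker's inequality, it is enough that the Kullback–Leibler divergence between the conditional laws of $\mathbb X$ tend to zero in probability. Below, $\boldsymbol\varsigma$ is the random sign vector of Lemma 5, with $s$ groups of size $J$, padded with zeros.

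*Step (ii): case (i).* Take $J=\lfloor p/s\rfloor$, define $\sigma>0$ by $\sigma^4=\omega\sqrt m/n$, and fix a unit vector $\mathbf u\in\mathbb R^m$. Under both priors set
$$\boldsymbol\beta=\sigma\boldsymbol\varsigma/\sqrt s,\qquad\boldsymbol\xi=\sqrt n\sigma^2\mathbf u.$$
Under the null let $\mathbf W=\boldsymbol\beta\mathbf u^\top$, so that $\boldsymbol\gamma=\mathbf 0$. Under the alternative let $\mathbf W=\mathbf 0$, so that $n\|\boldsymbol\gamma\|^2=\omega\sqrt m$. In both cases $\|\mathbf W\|\le\sigma\to0$ and $v=\sigma^2+\sigma^4=:v_0\le n^{-1/20}$.

Given $\mathbb Z$, the first $sJ$ columns of $\mathbb X$ have the laws $Q_{\mathbf a}$ and $Q_{\mathbf a'}$ of Lemma 5, with
$$\mathbf a=\sigma s^{-1/2}(\sqrt n\mathbf f_0+\mathbb Z\mathbf u),\qquad\mathbf a'=\sigma s^{-1/2}\sqrt n\mathbf f_0.$$
The other columns are pure noise. With probability tending to one, $\|\mathbb Z\mathbf u\|\le2\sqrt n$. Then $R=\max(\|\mathbf a\|,\|\mathbf a'\|)$ satisfies $R^2\le9n\sigma^2/s\le0.03\log p$, by assumption (i). Lemma 5 bounds the divergence by
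$$(s/J)\,4R^2e^{3R^2}\le(8s^2/p)\,e^{4R^2}\le8p^{-1/3+0.12}\to0.$$

*Step (iii): case (ii).* We may assume $s\le n^{0.9}$, since otherwise assumption (i) holds. Take $J=\lfloor\sqrt m/\omega\rfloor$. Then $m\to\infty$, $J\to\infty$, $sJ/n\to\infty$ and $sJ\le p$.

Let $\mathbf W'$ have independent $N\{0,1/(sJ)\}$ entries in its first $sJ$ rows and zeros elsewhere. Under both priors take
$$\boldsymbol\beta=\boldsymbol\varsigma/\sqrt n,\qquad\boldsymbol\xi\sim N\{\mathbf 0,\mathbb I_m/(J-1)\},$$
with $\boldsymbol\varsigma,\boldsymbol\xi,\mathbf W'$ independent. Under the alternative let $\mathbf W=\mathbf W'$. Under the null let
$$\mathbf W=\mathbf W'+s^{-1}\boldsymbol\varsigma(\boldsymbol\xi-\mathbf W'^\top\boldsymbol\varsigma)^\top.\tag{A.9}$$

Under the null, $\mathbf W^\top\boldsymbol\varsigma=\boldsymbol\xi$, so $\boldsymbol\gamma=\mathbf 0$. Under the alternative, $\sqrt n\boldsymbol\gamma=\boldsymbol\xi-\mathbf W'^\top\boldsymbol\varsigma$ is centered Gaussian with covariance $\{(J-1)^{-1}+J^{-1}\}\mathbb I_m$. Hence $n\|\boldsymbol\gamma\|^2=\{2+o_P(1)\}\omega\sqrt m$.

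Since $m\le sJ$, the usual bound on the norm of a Gaussian matrix gives $\|\mathbf W'\|\le3$ with probability tending to one. The correction in (A.9) has squared norm $O_P\{m/(sJ)\}=o_P(1)$. Also $v=v_0+O_P(\omega/n)$, where $v_0=s/n+m/\{n(J-1)\}\le n^{-1/20}$. Thus Lemma 4 applies with prior probability tending to one.

Under both priors $\boldsymbol\varsigma$ is independent of $\mathbb Z$, and
$$\boldsymbol\xi\mid\mathbb Z\sim N(\mathbf z_0/J,\ \mathbb I_m/J).$$
Given $\boldsymbol\varsigma$, the vector $\mathbf W'^\top\boldsymbol\varsigma$ is $N(\mathbf 0,\mathbb I_m/J)$ and is independent of $(\mathbb I-\boldsymbol\varsigma\boldsymbol\varsigma^\top/s)\mathbf W'$. Formula (A.9) replaces this vector by $\boldsymbol\xi$, which has the same conditional covariance. Therefore, given $(\boldsymbol\varsigma,\mathbb Z)$, the null matrix $\mathbf W$ has the law of $\mathbf W'+\boldsymbol\varsigma\mathbf z_0^\top/(sJ)$.

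Now integrate out $\mathbf W'$ in (A.8). Given $(\boldsymbol\varsigma,\mathbb Z)$, the first $sJ$ columns of $\mathbb X$ are independent Gaussian vectors with common covariance $\boldsymbol\Xi=\mathbb I+\mathbb Z\mathbb Z^\top/(sJ)$. After multiplication by $\boldsymbol\Xi^{-1/2}$, their laws given $\mathbb Z$ are $Q_{\mathbf a}$ under the null and $Q_{\mathbf a'}$ under the alternative, where
$$\mathbf a=\boldsymbol\Xi^{-1/2}\{\mathbf f_0+\mathbb Z\mathbf z_0/(sJ)\},\qquad\mathbf a'=\boldsymbol\Xi^{-1/2}\mathbf f_0.$$
We have $\boldsymbol\Xi\succeq\mathbb I$ and $\|\mathbb Z\mathbf z_0\|^2=O_P(m^2+nm)=O_P(nm)$. Hence $\|\mathbf a'\|\le1$ and $\|\mathbf a-\mathbf a'\|^2=O_P\{nm/(sJ)^2\}=o_P(1)$. By Lemma 5 the divergence is
$$O_P\Big(\frac{nm}{sJ^3}\Big)=O_P\Big(\frac{\omega^3n}{s\sqrt m}\Big)=o_P(1).\qquad\square$$

**Proof of Corollary 1.** Here $d=s$ and $\ell\asymp\log p$. Also $n^{1/2}m^{1/4}\le nm^{-1/2}$ when $m\le n^{2/3}$. Each sufficient condition therefore implies (3).

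Apply Theorems 1 and 2 with $h=d$. On $\mathcal P_1(\omega)$ we have $\hat\eta^2\ge c\omega\sqrt m$ with probability tending to one. The number $1-F_m(\chi^2_{m,\alpha};c\omega\sqrt m)$ exceeds $\alpha$ for each $m$, and so does its limit as $m\to\infty$. This proves local testability.

If $(s\log p)^2/(n\sqrt m)$ stays away from zero along a subsequence, Theorem 3(i) applies along it with a small fixed $\omega$. If $b>b^*(a)$, one of the two cases of Theorem 3 applies with $\omega=1$. $\square$

## Supplemental material

**Lemma 1.** Under the assumptions of Theorem 2, with probability tending to one,
$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\{(Kk/N)^{1/2}+\|\boldsymbol\Delta\|\}.$$

**Proof of Lemma 1.** We use the localization argument for convex Lipschitz losses of van de Geer (2008). With $\eta_i=\boldsymbol\theta^{*\top}\mathbf w_i$, the compensator formula gives
$$\mathcal L(\boldsymbol\theta):=E\mathcal L_N(\boldsymbol\theta)=\int_0^\tau E\Big[Y_1Y_2\sum_{(i,i')}e^{\eta_i}\log\{1+e^{\boldsymbol\theta^\top(\mathbf w_{i'}-\mathbf w_i)}\}\Big]d\Lambda_0.$$
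The gradients of the two terms cancel at $\boldsymbol\theta^*$, and
$$\nabla^2\mathcal L(\boldsymbol\theta^*)=\int_0^\tau E\Big[Y_1Y_2\frac{e^{\eta_1+\eta_2}}{e^{\eta_1}+e^{\eta_2}}(\mathbf w_1-\mathbf w_2)^{\otimes2}\Big]d\Lambda_0\succeq e^{-L}\int_0^\tau s_0^2\boldsymbol\Sigma_t\,d\Lambda_0\succeq c\mathbb I.$$
By $(C_1)$, the second and third derivatives of $\mathcal L$ in unit directions are bounded everywhere. Thus, for small $\|\mathbf u\|$ and $\|\boldsymbol\Delta\|$,
$$\mathcal L(\boldsymbol\beta^*+\mathbf u,\mathbf r)-\mathcal L(\boldsymbol\beta^*,\mathbf r)\ge c\|\mathbf u\|^2-C\|\boldsymbol\Delta\|^2.$$

For a large constant $C_1$, put $a=C_1(\lambda_1\sqrt d+\|\boldsymbol\Delta\|)=o(1)$ and
$$\mathcal N(\mathbf u)=\max(\|\mathbf u\|/a,\ \lambda_1\|\mathbf u\|_1/a^2).$$
The loss of a pair is a 1-Lipschitz function of $\mathbf u^\top(\mathbf x_1-\mathbf x_2)$. Symmetrization, the contraction inequality and the sub-Gaussian maximal inequality give
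$$E\sup_{\mathcal N(\mathbf u)\le1}\big|(\mathcal L_N-\mathcal L)(\boldsymbol\beta^*+\mathbf u,\mathbf r)-(\mathcal L_N-\mathcal L)(\boldsymbol\beta^*,\mathbf r)\big|\le C\frac{a^2}{\lambda_1}\sqrt{\frac\ell N}=\frac{Ca^2}{\sqrt K}.$$
Moreover, $\|\boldsymbol\beta^*+\mathbf u\|_1-\|\boldsymbol\beta^*\|_1\ge\|\mathbf u\|_1-2\sqrt d\|\mathbf u\|$. Uniformly on $\mathcal N(\mathbf u)=1$, the penalized criterion therefore exceeds its value at $\boldsymbol\beta^*$ by at least
$$a^2\{\min(c,1)-2/C_1-C/C_1^2-o_P(1)\}.$$
This is positive with probability tending to one. By convexity, every minimizer $\hat{\boldsymbol\beta}$ is then within distance $a$ of $\boldsymbol\beta^*$. Since $\tilde{\boldsymbol\beta}$ is a nearest $d$-sparse vector to $\hat{\boldsymbol\beta}$, it is within distance $2a$ of $\boldsymbol\beta^*$. $\square$

**Lemma 2.** Assume $(C_1)$–$(C_4)$ and (6), and fix $\mathbf g$ satisfying (A.2). Put $\epsilon_0=(\log n)^{-1/4}$. For suitable constants $c,C$ and a deterministic sequence $\epsilon_1\to0$, let $\chi_t$ indicate that the following hold in a given fold:

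(a) $\max_i|\mathbf g^\top\mathbf w_i|\le\epsilon_0$ and $N^{-1}\sum_i(\mathbf g^\top\mathbf w_i)^4\le C\|\mathbf g\|^4$;

(b) the risk set is nonempty and $c/N\le\pi_i(t)\le C/N$ for its members;

(c) program (4) is feasible and $c\mathbb I_m\preceq\mathbf V_t\preceq(\kappa^{-1}+\epsilon_1)\mathbb I_m$.

Then $\chi_t$ is predictable. With probability $1-O(1/N)$, it equals one at every failure time of the fold.

**Proof of Lemma 2.** The indicator depends only on the covariates and the left-continuous processes $Y_i(t)$, so it is predictable. By $(C_1)$ and (A.2),
$$P(|\mathbf g^\top\mathbf w|>\epsilon_0)\le2\exp(-c\log^{3/2}n).$$
Together with Chebyshev's inequality for the fourth powers, this shows that (a) fails with probability $O(1/N)$.

*Population weights.* Define the bounded weight $\varpi=e^{\tilde{\boldsymbol\theta}^\top\mathbf w}1\{|\mathbf g^\top\mathbf w|\le\epsilon_0\}$ and the moment matrix
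$$\mathbf G_t=E\{Y(t)\varpi\,(1,\mathbf w^\top)^\top(1,\mathbf w^\top)\}.$$
Let $\hat{\mathbf G}_t$ be its empirical version in the fold, and let $\tilde{\boldsymbol\Sigma}_t$ be the covariance matrix of $\mathbf w$ under the weight $Y(t)\varpi$. On (a), $\hat{\boldsymbol\Sigma}_t$ is obtained from $\hat{\mathbf G}_t$ by the same formula that gives $\tilde{\boldsymbol\Sigma}_t$ from $\mathbf G_t$.

We have $E(\varpi-e^{\boldsymbol\theta^{*\top}\mathbf w})^2\to0$. By the Cauchy–Schwarz inequality and $(C_1)$, it follows that $(\mathbf G_t)_{11}\ge c$ and $\|\tilde{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_t\|\to0$, uniformly in $t$. Hence $\mathbf B_t^\circ=(\mathbf 0,\mathbb I_m)\tilde{\boldsymbol\Sigma}_t^{-1}$ satisfies
$$\mathbf B_t^\circ\tilde{\boldsymbol\Sigma}_t=(\mathbf 0,\mathbb I_m),\qquad\|\mathbf B_t^\circ\|\le C,\qquad\|\mathbf B_t^\circ\tilde{\boldsymbol\Sigma}_t\mathbf B_t^{\circ\top}\|\le\kappa^{-1}+o(1).$$

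*Concentration.* Condition on subject $i$ failing at time $t$. The other subjects remain i.i.d. The conditional law of $\mathbf w_i$ has density at most $e^L/s_0(t)\le C$ with respect to its original law. Every quadratic form of $\hat{\mathbf G}_t$ at a fixed unit vector is thus an average of independent variables with bounded sub-exponential norms. Its mean differs from the corresponding form of $\mathbf G_t$ by $O(1/N)$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), its deviation from the mean exceeds $C\sqrt{x/N}$ with probability at most $2e^{-x}$, for $x\le N$.

For $|M|\le h$, let $F_M$ be the span of the rows of $\mathbf B_t^\circ$ and the coordinate vectors of $\boldsymbol\gamma$ and of $M$. The unit sphere of $\mathbb R\times F_M$ has a $1/4$-net of size at most $9^{2m+h+1}$, and there are at most $e^{h\ell}$ nonempty sets $M$. Take $x=(2m+h+1)\log9+(h+3)\ell$, which is $o(N)$ by (A.1). With conditional probability at least $1-2n^{-3}$, the form $\hat{\mathbf G}_t-\mathbf G_t$ has norm at most $C\epsilon$ on every $\mathbb R\times F_M$, where
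$$\epsilon=\{(m+h\ell)/N\}^{1/2}=\lambda_2/\sqrt K.$$
Integrating over $t$ and summing over $i$ gives this bound at all failure times with probability at least $1-2n^{-2}$.

*Feasibility.* On this event and (a), we have $(\hat{\mathbf G}_t)_{11}\ge c$, which gives (b). The form $\hat{\boldsymbol\Sigma}_t-\tilde{\boldsymbol\Sigma}_t$ also has norm at most $C\epsilon$ on each $F_M$. So $\mathbf R=(\mathbf B_t^\circ\hat{\boldsymbol\Sigma}_t)_\gamma$ satisfies $\|\mathbf R-\mathbb I_m\|\le C\epsilon$, and $\|(\mathbf B_t^\circ\hat{\boldsymbol\Sigma}_t)_M\|\le C\epsilon$. Since $K\to\infty$, the matrix $\mathbf R^{-1}\mathbf B_t^\circ$ is feasible for (4), with objective value at most $\kappa^{-1}+o(1)$.

Finally, for a unit vector $\mathbf u$, the equality constraint and the Cauchy–Schwarz inequality give
$$1\le(\mathbf u^\top\mathbf V_t\mathbf u)\{\mathbf u^\top(\hat{\boldsymbol\Sigma}_t)_{\gamma\gamma}\mathbf u\}\le C\,\mathbf u^\top\mathbf V_t\mathbf u.$$
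This completes (c). $\square$

**Lemma 3.** Let $K\to\infty$ and let $(\mathbf y_j,\mathbf e_j)$, $j\le K$, be i.i.d. centered pairs of vectors in $\mathbb R^m$. For a deterministic $\boldsymbol\mu$, put $\nu=K\|\boldsymbol\mu\|^2$. Suppose that
$$\|\mathrm{Cov}(\mathbf y_1)-\mathbb I_m\|\to0,\qquad\sup_{\|\mathbf u\|=1}E(\mathbf u^\top\mathbf y_1)^4\le C,\qquad E\|\mathbf e_1\|^2=o(\sqrt m+\nu).$$
Define
$$Q=K^{-1}\sum_{j\ne l}(\boldsymbol\mu+\mathbf y_j+\mathbf e_j)^\top(\boldsymbol\mu+\mathbf y_l+\mathbf e_l).$$
If $\nu/\sqrt m\to\infty$, then $Q/\nu\to1$ in probability. If $\nu=O(\sqrt m)$, then for any $Q'=\{1+o_P(1)\}Q$ and any nonnegative $\nu'=\nu+o(\sqrt m)$,
$$\sup_x|P(m+Q'\le x)-F_m(x;\nu')|\to0.$$

**Proof of Lemma 3.** Expand $Q$. Centered summands with different index sets are uncorrelated. The terms involving the $\mathbf e_j$ therefore have second moment at most
$$C\{(\nu+1)E\|\mathbf e_1\|^2+(E\|\mathbf e_1\|^2)^2\}=o\{(\sqrt m+\nu)^2\}.$$
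Hence
$$Q=\frac{K-1}K\Big(\nu+2\sum_j\boldsymbol\mu^\top\mathbf y_j\Big)+\frac1K\sum_{j\ne l}\mathbf y_j^\top\mathbf y_l+o_P(\sqrt m+\nu).$$
The linear and quadratic terms have variances $O(\nu)$ and $O(m)$. This proves the first assertion.

For the second, it suffices to consider subsequences on which $m$ is constant or tends to infinity. If $m$ is constant, the law of large numbers gives
$$m+Q'=\Big\|\sqrt K\boldsymbol\mu+K^{-1/2}\sum_j\mathbf y_j\Big\|^2+o_P(1),$$
and Lyapunov's theorem applies.

If $m\to\infty$, we use Theorem 1 of Hall (1984). For a symmetric degenerate kernel $H$, put $G(x,x')=E\{H(\mathbf y_1,x)H(\mathbf y_1,x')\}$. The theorem states that $\sum_{j<l}H(\mathbf y_j,\mathbf y_l)$ is asymptotically normal with mean zero and variance $K^2EH^2/2$ if
$$(EG^2+K^{-1}EH^4)/(EH^2)^2\to0.$$
Take $H(x,x')=x^\top x'$ and write $\boldsymbol\Omega=\mathrm{Cov}(\mathbf y_1)$. Then
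$$EH^2=\mathrm{tr}\,\boldsymbol\Omega^2\sim m,\qquad EG^2=\mathrm{tr}\,\boldsymbol\Omega^4=O(m),\qquad EH^4\le CE\|\mathbf y_1\|^4\le Cm^2.$$
Thus $(Q'-\nu)/\sqrt{2m}$ converges to $N(0,1)$, as does $\{\chi^2_m(\nu')-m-\nu\}/\sqrt{2m}$. The limits are continuous in both cases, so the distribution functions converge uniformly. $\square$

**Lemma 4.** Fix $0\le v_0\le n^{-1/20}$. Consider pairs $(\boldsymbol\Sigma,\boldsymbol\theta)$ such that $\boldsymbol\Sigma$ has eigenvalues in $[1/25,25]$ and $v=\boldsymbol\theta^\top\boldsymbol\Sigma\boldsymbol\theta$ satisfies $|v-v_0|\le n^{-3/4}$. For each pair there is a Cox law $P_{\boldsymbol\Sigma,\boldsymbol\theta}$ with coefficient $\boldsymbol\theta$ that satisfies $(C_1)$–$(C_4)$ with absolute constants.

Moreover, there is a Markov kernel, not depending on $(\boldsymbol\Sigma,\boldsymbol\theta)$, with the following property. Applied to independent vectors
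$$\mathbf w_0\sim N(\sqrt n\boldsymbol\Sigma\boldsymbol\theta,\boldsymbol\Sigma),\qquad\mathbf w_1,\dots,\mathbf w_n\sim N(\mathbf 0,\boldsymbol\Sigma),$$
it produces a law within total variation distance $o(1)$ of $P_{\boldsymbol\Sigma,\boldsymbol\theta}^{\otimes n}$, uniformly over these pairs.

**Proof of Lemma 4.** *The Cox law.* Write $\eta=\boldsymbol\theta^\top\mathbf w$, and let $\phi$ be the $N(\mathbf 0,\boldsymbol\Sigma)$ density. Take the covariate density proportional to
$$\phi(\mathbf w)(1-e^\eta/4)^{-1}1\{|\eta|\le1\}.$$
Let the failure hazard be $e^\eta$ and the censoring hazard be $4-e^\eta$, with $\tau=1$. Then $S'=\min(T,C)$ is exponential with rate 4. It is independent of $(\mathbf w,\delta')$, where $\delta'=1\{T\le C\}$, and $P(\delta'=1\mid\mathbf w)=e^\eta/4$. The observation is a function of $(\mathbf w,\delta',S')$.

Conditions $(C_2)$ and $(C_3)$ are immediate. The covariate density and its reweighted versions lie between $c\phi1\{|\eta|\le1\}$ and $C\phi$, with absolute constants. The upper bound gives $(C_1)$. For $(C_4)$, note that $P_\phi(|\eta|>1)\to0$. The Cauchy–Schwarz inequality and the Gaussian fourth moment then give
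$$E_\phi[(\mathbf u^\top\mathbf w-b)^21\{|\eta|\le1\}]\ge\{1-o(1)\}E_\phi(\mathbf u^\top\mathbf w-b)^2\ge c,$$
uniformly in unit $\mathbf u$ and real $b$.

*A latent shift.* Introduce an integer $a\ge0$ with
$$P(a\mid\mathbf w)=(1-e^\eta/4)(e^\eta/4)^a.$$
We may take $\delta'=1\{a\ge1\}$. The joint density of $(\mathbf w,a)$ is proportional to $\phi(\mathbf w)4^{-a}e^{a\eta}1\{|\eta|\le1\}$.

Replace the last indicator by $1\{a\le\log^2n\}$. Under the new law,
$$P(a)\propto4^{-a}e^{a^2v/2}\quad(0\le a\le\log^2n),\qquad\mathbf w\mid a\sim N(a\boldsymbol\Sigma\boldsymbol\theta,\boldsymbol\Sigma).\tag{A.10}$$
The two laws agree conditionally on the event $\{|\eta|\le1,\ a\le\log^2n\}$. This event has probability $1-o(1/n)$ under each: under the first because $e^\eta/4\le e/4$, and under the second because $\eta\mid a\sim N(av,v)$.

Next replace $v$ by $v_0$ in the law of $a$. Its log probabilities change by at most $n^{-3/4}\log^4n$, so the divergence per observation is $O(n^{-3/2}\log^8n)$. Both replacements therefore change the law of $n$ observations by $o(1)$ in total variation.

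*The kernel.* Draw $a_1,\dots,a_n$ independently from the law in (A.10) with $v=v_0$. Since $Ea_1^2\to5/9$ and the fourth moments are bounded, $\sum_ia_i^2\le n$ with probability tending to one. Off this event return a fixed sample.

On the event, put $a_0=(n-\sum_{i\ge1}a_i^2)^{1/2}$. Choose an orthogonal matrix with first column $(a_0,\dots,a_n)^\top/\sqrt n$ and apply it to the $n+1$ Gaussian rows. The new rows are independent $N(a_i\boldsymbol\Sigma\boldsymbol\theta,\boldsymbol\Sigma)$ vectors. Discard row 0, set $\delta_i'=1\{a_i\ge1\}$, and draw independent exponential times $S_i'$ with rate 4. Censoring at $\tau=1$ gives the required sample. $\square$

**Lemma 5.** Divide $sJ$ indices into $s$ groups of size $J$. Let $\boldsymbol\varsigma\in\{0,\pm1\}^{sJ}$ have one nonzero entry in each group, with positions and signs independent and uniform. Let $Q_{\mathbf a}$ be the law of $(\varsigma_j\mathbf a+\boldsymbol\varepsilon_j)_{j\le sJ}$, where the $\boldsymbol\varepsilon_j$ are independent standard Gaussian vectors. If $\|\mathbf a\|,\|\mathbf a'\|\le R$, then
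$$\mathrm{KL}(Q_{\mathbf a}\,\|\,Q_{\mathbf a'})\le(s/J)\,e^{3R^2}\|\mathbf a-\mathbf a'\|^2.$$

**Proof of Lemma 5.** The groups are independent. Relative to pure noise, one group has density $J^{-1}\sum_jf_{\mathbf a}(\boldsymbol\varepsilon_j)$, where
$$f_{\mathbf a}(\boldsymbol\varepsilon)=e^{-\|\mathbf a\|^2/2}\cosh(\mathbf a^\top\boldsymbol\varepsilon)\ge e^{-R^2/2}.$$
The difference $f_{\mathbf a}-f_{\mathbf a'}$ has mean zero. Bounding the Kullback–Leibler divergence by the chi-square divergence, one group contributes at most $e^{R^2/2}J^{-1}E(f_{\mathbf a}-f_{\mathbf a'})^2$.

Differentiate the identity $Ef_{\mathbf a}f_{\mathbf a'}=\cosh(\mathbf a^\top\mathbf a')$ in both arguments along a direction $\mathbf u$, and then set $\mathbf a'=\mathbf a$. For $\|\mathbf a\|\le R$ this gives
$$E(\partial_{\mathbf u}f_{\mathbf a})^2=\|\mathbf u\|^2\sinh(\|\mathbf a\|^2)+(\mathbf u^\top\mathbf a)^2\cosh(\|\mathbf a\|^2)\le e^{2R^2}\|\mathbf u\|^2.$$
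Integration along the segment from $\mathbf a'$ to $\mathbf a$ yields $E(f_{\mathbf a}-f_{\mathbf a'})^2\le e^{2R^2}\|\mathbf a-\mathbf a'\|^2$. Summing over the $s$ groups proves the lemma. $\square$
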